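\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{axiom}{Axiom}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Three Forms of Egalitarianism: A Joint Characterization of the Atkinson, Gini and Discounted Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gini coefficient, the Atkinson indices and rank-discounted sums are usually derived from different axioms. We obtain them from a single system. Consider a continuous, anonymous evaluation of finite populations of all sizes that strictly respects Lorenz dominance. Require that a comparison between two profiles of equal size and equal total is never reversed by the arrival of one person who is better off than everyone, or worse off than everyone. We prove that these comparisons are then governed by an additive sum, by an additive sum with a Gini penalty, or by a sum discounted exponentially in rank and cumulative utility. No differentiability, mixture independence or decomposition formula is assumed. If doubling the population also causes no reversal, only strictly concave sums and the pure Gini ordering remain. In particular, the scale- and replication-invariant members of the class are the monotone transforms of the Gini coefficient and of the generalized entropy indices. Finally, we find all linearly homogeneous, replication-invariant welfare functions in the class that never favor leveling down. Each combines the mean with the Gini coefficient or with an Atkinson index.
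\end{abstract}

How many coherent ways are there to care about equality? Why do the formulas of Gini and Atkinson keep reappearing, when so many other functions reward transfers from rich to poor? Could a third formula, just as well behaved, have been overlooked?

In \emph{Measure of Morality} \cite{Wei2025}, Wei ShuAng approaches these questions by elimination. Several statistical penalties are rejected because a change of units reverses their verdicts, and geometric rank discounting is rejected because replicating the population does so. The Gini coefficient and a generalized Atkinson index are then each given a representation theorem. But the two theorems start from different premises, and the premises of each exclude the other's conclusion. That paper conjectures that the Gini coefficient differs in kind from the other measures, and it closes without a guarantee that its list of survivors is complete.

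A completeness theorem needs a premise that all the competing views accept. We use the following one. Suppose that a fixed total is to be divided within a group, and that one division is judged better than another. An unaffected person who stands above the whole group, or below the whole group, should not turn this judgment around. We call this \emph{outsider consistency}.

For continuous evaluations that strictly respect Lorenz dominance, Theorem~\ref{thm:main} shows that outsider consistency leaves exactly three ways to compare profiles $x_1\le\dots\le x_n$ of equal size and total:
\[
\sum_i\varphi(x_i),\qquad
\sum_i\varphi(x_i)-\kappa\sum_{i<j}(x_j-x_i),\qquad
\sum_i e^{a(i-1)+b(x_1+\dots+x_{i-1})}\varphi(x_i).
\]
The same parameters serve for every size and every total. The Atkinson, Gini and rank-discounted views of \cite{Wei2025} are instances of these three forms. Within this class, the reversal tests of that paper become exact characterizations. Theorem~\ref{thm:rep} shows that only the additive form and the pure Gini ordering survive a doubling of the population. Theorem~\ref{thm:scale} determines what survives a change of units. Theorem~\ref{thm:welfare} treats homogeneous, replication-invariant welfare functions, and shows that forbidding leveling down leaves only the Gini and Atkinson indices.

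Section~1 explains the choice of axioms through examples, and Section~2 states them. Section~3 discusses earlier work and proves the main representation theorem. Section~4 derives the Gini--Atkinson dichotomy. Proofs of routine facts are deferred to the appendix.

\section{Motivating Examples}

\subsection{Insiders and Outsiders}

Let $D(x)=\sum_{i<j}|x_i-x_j|$. Among positive profiles of a given size and total, $D$ is proportional to the Gini coefficient. Consider
\[
x=(1,9,10),\qquad y=(3,4,13).
\]
Both have total $20$, and $D(x)=18<20=D(y)$. Add to each a person at level $4$. The values become $32$ and $30$, so the ranking is reversed. This is the familiar failure of the Gini coefficient to be subgroup consistent.

A defender of the coefficient has a reply. The newcomer is an insider: the choice between $x$ and $y$ changes who is ahead of her, and by how much in total. That reply is unavailable for a newcomer at a level $z$ above $13$ or below $1$. It is also unnecessary, since both values of $D$ then rise by $|3z-20|$. Thus the Gini coefficient is consistent with respect to outsiders, as every additive sum is.

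\subsection{Two Further Reversals}\label{sec:examples}

Outsider consistency is a real restriction on rank-weighted measures. Put
\[
C(x)=\sum_{i=1}^n\bigl(i^3-(i-1)^3\bigr)x_i\qquad(x_1\le\dots\le x_n).
\]
Then $C(x)/n^3$ is the expected maximum of three independent draws from $x$. Its ratio to the mean is an inequality index of the kind studied in \cite{DW}. This index is continuous, strictly respects Lorenz dominance, and is invariant under scaling and replication. A richer outsider adds the same term to $C$ in both profiles, and so causes no reversal. A poorer outsider can cause one:
\[
C(7,7,18)=398>392=C(2,15,15),\qquad
C(1,7,7,18)=849<855=C(1,2,15,15).
\]
Our axiom must therefore mention outsiders on both sides.

The rank-discounted sum $R(x)=\sum_i2^{-(i-1)}x_i$ behaves differently. A richer outsider adds a constant to it, and a poorer outsider halves it and adds a constant. Neither causes a reversal. Doubling the population does:
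\[
R(1,6,6)=\tfrac{22}{4}>\tfrac{21}{4}=R(2,2,9),\qquad
R(1,1,6,6,6,6)=\tfrac{138}{32}<\tfrac{147}{32}=R(2,2,2,2,9,9).
\]
So the two consistency requirements are independent, and we impose them one at a time.

\section{Egalitarianism without Reversals}

\subsection{Formal set-up}

Utilities lie in a nonempty open interval $J\subset\R$. Anonymity is built in by listing them in increasing order, so a \emph{profile} is an element of
\[
X_n:=\{x\in J^n:x_1\le\dots\le x_n\}
\]
for some $n\ge1$. We write
\[
|x|:=n,\qquad S_j(x):=\sum_{i\le j}x_i,\qquad w(x):=S_n(x),\qquad \mu(x):=w(x)/n,
\]
with $S_0=0$. Two profiles are \emph{matched} if they have the same size and the same total. A \emph{fibre} is the set of all profiles matched with a given one. Each fibre is convex and contains exactly one equal profile.

If $\max x\le\min y$, then $[x,y]$ denotes the concatenation. If $\max x<\min y$, we say that $x$ is \emph{below} $y$ and $y$ is \emph{above} $x$. The profile $x^{(m)}$ repeats each entry of $x$ exactly $m$ times.

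\begin{definition}[Evaluation]
An \emph{evaluation} is a function $f:\bigsqcup_{n\ge1}X_n\to\R$, with higher values regarded as better. A function $V$ \emph{represents $f$ on fibres} if, for all matched $x,y$,
\[
f(x)\ge f(y)\iff V(x)\ge V(y).
\]
\end{definition}

Matched profiles do not differ in total utility. Hence $f$ may be read either as a measure of equality or as an all-things-considered welfare function.

\begin{axiom}[Continuity]\label{ax:cont}
$f$ is continuous on each $X_n$.
\end{axiom}

\begin{axiom}[Strict Lorenz dominance]\label{ax:dom}
If $x\ne y$ are matched and $S_j(x)\ge S_j(y)$ for all $j$, then $f(x)>f(y)$.
\end{axiom}

\begin{axiom}[Outsider consistency]\label{ax:out}
Let $x,y$ be matched with $f(x)>f(y)$, and let $z\in J$. If $z$ is above both profiles, then $f([x,z])\ge f([y,z])$. If $z$ is below both, then $f([z,x])\ge f([z,y])$.
\end{axiom}

Axiom~\ref{ax:dom} is the strict Pigou--Dalton principle. The next two axioms are not used until Section~4.

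\begin{axiom}[Replication consistency]\label{ax:rep}
If $x,y$ are matched and $f(x)>f(y)$, then $f(x^{(2)})\ge f(y^{(2)})$.
\end{axiom}

\begin{axiom}[Scale consistency]\label{ax:scale}
Here $J=(0,\infty)$. If $x,y$ are matched and $f(x)>f(y)$, then $f(\lambda x)\ge f(\lambda y)$ for all $\lambda>0$.
\end{axiom}

The last three axioms forbid only strict reversals. Together with the first two, they preserve the whole ranking.

\begin{lemma}[No reversal implies agreement]\label{lem:agree}
Assume Axioms~\ref{ax:cont} and \ref{ax:dom}.
\begin{enumerate}
\item[\textup{(i)}] Under Axiom~\ref{ax:out}, for matched $x,y$,
\[
f(x)\ge f(y)\iff f([p,x,q])\ge f([p,y,q])
\]
whenever both concatenations are defined. Either of $p,q$ may be empty.
\item[\textup{(ii)}] Under Axiom~\ref{ax:rep}, $x\mapsto f(x^{(2)})$ represents $f$ on fibres. Under Axiom~\ref{ax:scale}, so does $x\mapsto f(\lambda x)$ for each $\lambda>0$.
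\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:agree}.

\subsection{Canonical Functionals}

\begin{definition}[Canonical functional]
Let $\varphi:J\to\R$ be continuous, and let $a,b,\kappa\in\R$, where $\kappa=0$ unless $a=b=0$. The \emph{canonical functional} with parameters $(a,b,\varphi,\kappa)$ is
\[
V(x):=\sum_{i=1}^{|x|}e^{a(i-1)+bS_{i-1}(x)}\varphi(x_i)-\kappa D(x),
\qquad D(x):=\sum_{i<j}(x_j-x_i).
\]
\end{definition}

Put $\beta(x):=e^{a|x|+bw(x)}$, so that $\beta(t)=e^{a+bt}$ for a single person. Since $\beta\equiv1$ whenever $\kappa\ne0$, splitting the sums gives
\begin{equation}\label{eq:concat}
V([x,y])=V(x)+\beta(x)V(y)-\kappa\bigl(|x|\,w(y)-|y|\,w(x)\bigr).
\end{equation}
On two-person profiles, $V(s,t)=\varphi(s)+\beta(s)\varphi(t)-\kappa(t-s)$. We say that $V$ \emph{favors transfers} if
\begin{equation}\label{eq:T}
V(s+\delta,t-\delta)>V(s,t)\qquad\text{for all }s<t\text{ in }J\text{ and }0<\delta\le(t-s)/2.
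\end{equation}

\begin{lemma}[Canonical functionals and the axioms]\label{lem:canon}
Every canonical functional satisfies Axioms~\ref{ax:cont} and \ref{ax:out}. It satisfies Axiom~\ref{ax:dom} if and only if it favors transfers.
\end{lemma}
\noindent\emph{Proof.} See Appendix~\ref{app:canon}.

\medskip
Some changes of $\varphi$ have no effect on matched comparisons. Define
\[
\mathcal N_{a,b}:=
\begin{cases}
\operatorname{span}\{1,\,t\},&a=b=0,\\
\operatorname{span}\{1-e^{a+bt}\},&(a,b)\ne(0,0).
\end{cases}
\]
Adding an element of $\mathcal N_{a,b}$ to $\varphi$ changes $V$ by a function of size and total alone. In the second case this is because $\varphi=1-\beta$ gives a telescoping sum with value $1-\beta(x)$.

\section{Axiomatic Characterization of the Three Forms}

\subsection{Background}

When the unaffected people may stand anywhere in the distribution, the answer is classical. Bourguignon \cite{Bourguignon} and Shorrocks \cite{Shorrocks80} studied additively decomposable indices. Shorrocks \cite{Shorrocks84} then showed, without differentiability, that an index which can be aggregated from subgroup sizes, means and index values is a monotone transform of an additively decomposable one. Under the usual invariances this leaves the generalized entropy family and excludes the Gini coefficient.

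The closest earlier work is that of Ebert \cite{EbertNon}. He restricted decomposition to groups whose income ranges do not overlap, and obtained the Gini coefficient alongside the generalized entropy indices. The idea that this restriction brings the two families together is his. His starting point is a numerical formula that splits inequality into within-group and between-group terms. Ours is a condition on rankings, so the existence of any such formula has to be proved. Corollary~\ref{cor:index} below thus stands to his theorem much as \cite{Shorrocks84} stands to \cite{Shorrocks80}. Our main theorem also dispenses with scale and replication invariance, which is why it finds further solutions.

Other routes to these measures use different premises. The Gini ordering follows from primal and dual mixture independence for Lorenz curves; this approach is due to Aaberge \cite{Aaberge} and was repaired in \cite{Wei2025,Wei2026}. Ebert \cite{EbertUni} placed the Gini and Atkinson indices inside a larger rank-dependent family. Zuber and Asheim \cite{ZA,AZ} characterized rank-discounted utilitarianism through independence of the best-off and the worst-off, imposed also on comparisons with different totals. The partition axiom of \cite[Section~5]{Wei2025} implies Axiom~\ref{ax:out}, as one sees by taking one of its two groups to be a single unaffected person.

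We borrow from Koopmans \cite{Koopmans} the strategy of obtaining additivity from overlapping separability, and discounting from the uniqueness of additive representations. Discount factors that depend on accumulated past levels are also known in intertemporal choice \cite{Epstein}. That strategy cannot be applied directly here. Axiom~\ref{ax:out} holds the total fixed, so a single person's utility is never a separable coordinate. We can separate redistributions within disjoint groups, but must then reconcile redistributions that share a person. The Gini term arises in this second step.

\subsection{Analytical Preliminaries}

For a function on a product, call a set of coordinates \emph{separable} if the ordering induced on those coordinates does not depend on where the others are fixed. The next lemma is Gorman's overlap theorem \cite[Theorem~1]{Gorman} combined with Debreu's additive representation theorem \cite{Debreu}.

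\begin{lemma}[Gorman--Debreu]\label{lem:gorman}
Let $Y_1,Y_2,Y_3$ be convex subsets of Euclidean spaces, and let $F:Y_1\times Y_2\times Y_3\to\R$ be continuous. Suppose that $\{1,2\}$ and $\{2,3\}$ are separable, and that $F$ is nonconstant in each coordinate wherever the other two are fixed. Then there are continuous $u_i:Y_i\to\R$ such that $u_1+u_2+u_3$ induces the same ordering as $F$.
\end{lemma}

\begin{lemma}[Uniqueness of additive scales]\label{lem:unique}
Let $Y,Z$ be connected spaces. Let $u,\tilde u:Y\to\R$ and $v,\tilde v:Z\to\R$ be continuous, with $u$ and $v$ nonconstant. If $u+v$ and $\tilde u+\tilde v$ induce the same ordering of $Y\times Z$, then there is one constant $c>0$ for which both $\tilde u-cu$ and $\tilde v-cv$ are constant.
\end{lemma}
\noindent\emph{Proof.} This is standard; see Appendix~\ref{app:unique}.

\medskip
A \emph{block} is a nonempty compact convex subset of one fibre. It is \emph{active} if $f$ is nonconstant on it. A block $K$ is below a block $Q$ if each member of $K$ is below each member of $Q$. In that case $[K,Q]:=\{[x,q]:x\in K,\ q\in Q\}$ is again a block. We say that a profile or block is \emph{in} an interval if all its entries are.

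Under Axiom~\ref{ax:dom}, any nondegenerate segment of matched two-person profiles is active. So there are active blocks in every open subinterval of $J$, and in particular above and below any given block.

\begin{lemma}[Padding]\label{lem:pad}
Assume Axioms~\ref{ax:cont}--\ref{ax:out}, and let $I\subset J$ be an open interval. Let $\Gamma$ be a function on the active blocks in $I$. Suppose that $\Gamma(K)=\Gamma(K')$ whenever $K\subset K'$, and that $\Gamma([K,z])=\Gamma(K)$ for every profile $z$ in $I$ above $K$. Then $\Gamma$ is constant.
\end{lemma}

\begin{proof}
Let $K,K'$ have sizes $n,n'$ and totals $\sigma,\sigma'$. Choose $t\in I$ above both. For large $N$, the number
\[
t':=\frac{\sigma-\sigma'+(N-n)t}{N-n'}
\]
is close to $t$, so it too lies in $I$ and above both blocks. Append $N-n$ people at level $t$ to $K$, and $N-n'$ people at level $t'$ to $K'$. The resulting blocks are active by Lemma~\ref{lem:agree}, and they lie in the same fibre. The convex hull of their union is an active block in $I$ containing both. Hence $\Gamma(K)=\Gamma(K')$.
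\end{proof}

Derivatives of continuous functions will be taken in the sense of distributions. We use three elementary facts \cite[Sections~3.1 and 4.1]{Hormander}.
\begin{enumerate}
\item[(D1)] Every distribution on an interval has a primitive, unique up to a constant.
\item[(D2)] A distribution on a convex open subset of $\R^2$ whose derivative in some direction vanishes is a distribution of the transverse coordinate alone. (The statement for rectangles extends to convex sets because each line meets such a set in an interval.)
\item[(D3)] The convolution of a distribution with a test function is smooth where it is defined.
\end{enumerate}
Given $\beta(t)=e^{a+bt}$ and a distribution $\varphi$, put
\[
H_\varphi(s,t):=(\partial_s-\partial_t)\bigl(\varphi(s)+\beta(s)\varphi(t)\bigr)
=\varphi'(s)+\beta(s)\bigl(b\varphi(t)-\varphi'(t)\bigr).
\]
Direct differentiation gives
\begin{equation}\label{eq:H}
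\partial_tH_\varphi=\beta(s)\,(b\varphi'-\varphi'')(t),\qquad
(b-\partial_s)H_\varphi=(b\varphi'-\varphi'')(s).
\end{equation}

The next proposition reconciles two transfers that share a person.

\begin{proposition}[The three-person equation]\label{prop:three}
Let $I$ be an open interval and $\beta(t)=e^{a+bt}$. Let $v$ be continuous on $\Delta_2:=\{(s,t)\in I^2:s<t\}$, and let $T$ be continuous on $\Delta_3:=\{(s,t,r)\in I^3:s<t<r\}$. Suppose that
\begin{enumerate}
\item[\textup{(i)}] $T(s,t,r)-v(s,t)$ depends only on $(s+t,\,r)$;
\item[\textup{(ii)}] $T(s,t,r)-\beta(s)v(t,r)$ depends only on $(s,\,t+r)$.
\end{enumerate}
Then there is a canonical functional $V$ on $I$, with the given $a,b$, such that $v(s,t)-V(s,t)$ depends only on $s+t$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Separation of variables.}
Let $\partial_1,\partial_2$ denote derivatives in the first and second arguments, and set $h:=(\partial_1-\partial_2)v$. By (i) and (ii),
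\[
(\partial_s-\partial_t)T=h(s,t),\qquad(\partial_t-\partial_r)T=\beta(s)h(t,r).
\]
Apply $\partial_t-\partial_r$ to the first identity and $\partial_s-\partial_t$ to the second. These operators commute, so on $\Delta_3$
\[
\beta(s)^{-1}(\partial_2h)(s,t)=(bh-\partial_1h)(t,r).
\]
The right side does not involve $s$, and the left side does not involve $r$. As $I$ is open, both projections $(s,t,r)\mapsto(s,t)$ and $(s,t,r)\mapsto(t,r)$ map $\Delta_3$ onto $\Delta_2$. By (D2), there is therefore a single distribution $g$ on $I$ such that, on $\Delta_2$,
\begin{equation}\label{eq:h}
\partial_th(s,t)=\beta(s)g(t),\qquad(b-\partial_s)h(s,t)=g(s).
\end{equation}

\step{Step 2: The constant of integration.}
Use (D1) twice to solve $(e^{-bt}\varphi')'=-e^{-bt}g$, that is, $b\varphi'-\varphi''=g$. By \eqref{eq:H} and \eqref{eq:h}, both partial derivatives of $e^{-bs}(h-H_\varphi)$ vanish. Hence
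\[
h=H_\varphi+Ce^{bs}
\]
for a constant $C$. There are three cases.
\begin{itemize}
\item If $b\ne0$, adding $1$ to $\varphi$ adds $be^ae^{bs}$ to $H_\varphi$. Adding a suitable constant therefore makes $C=0$.
\item If $b=0$ and $a\ne0$, adding the identity function to $\varphi$ adds $1-e^a\ne0$ to $H_\varphi$. Adding a suitable multiple makes $C=0$.
\item If $a=b=0$, we keep $C$.
\end{itemize}
Set $\kappa:=C/2$. In every case $h=H_\varphi+2\kappa$, and $\kappa=0$ unless $a=b=0$. By (D2), there is a distribution $\chi$ with
\begin{equation}\label{eq:v}
v(s,t)+\kappa(t-s)=\varphi(s)+\beta(s)\varphi(t)+\chi(s+t).
\end{equation}

\step{Step 3: Continuity of $\varphi$.}
Fix $s_0\in I$. Take a test function $\eta$ with integral one and compact support in $I\cap(s_0,\infty)$. For $s$ near $s_0$, pair \eqref{eq:v} with $\eta$ in the variable $t$. The left side becomes a continuous function of $s$. The right side becomes $\varphi(s)$, plus a multiple of $\beta(s)$, plus a function that is smooth by (D3). Thus $\varphi$ is a continuous function near each $s_0$.

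Let $V$ have parameters $(a,b,\varphi,\kappa)$. The continuous function $v-V$ on $\Delta_2$ is annihilated by $\partial_s-\partial_t$. It is therefore constant on each segment on which $s+t$ is constant.
\end{proof}

\begin{proposition}[Uniqueness of the parameters]\label{prop:unique}
Let $f$ satisfy Axioms~\ref{ax:cont}--\ref{ax:out}. Suppose that canonical functionals $V$ and $\widetilde V$, with parameters $(a,b,\varphi,\kappa)$ and $(\tilde a,\tilde b,\tilde\varphi,\tilde\kappa)$, both represent $f$ on fibres. Then for some $c>0$,
\[
(\tilde a,\tilde b)=(a,b),\qquad\tilde\kappa=c\kappa,\qquad\tilde\varphi-c\varphi\in\mathcal N_{a,b}.
\]
\end{proposition}

\begin{proof}
Let $K$ be an active block and $Q$ an active block above it. Write $\beta(K)$ and $\tilde\beta(K)$ for the constant values of $\beta$ and $\tilde\beta$ on $K$. By \eqref{eq:concat}, the sums $V(x)+\beta(K)V(q)$ and $\widetilde V(x)+\tilde\beta(K)\widetilde V(q)$ induce the same ordering of $K\times Q$. Lemma~\ref{lem:unique} gives $c_K>0$ such that
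\[
\widetilde V-c_KV\text{ is constant on }K,\qquad
\tilde\beta(K)\widetilde V-c_K\beta(K)V\text{ is constant on }Q.
\]
The first property determines $c_K$. This number is unchanged when $K$ is enlarged, and by \eqref{eq:concat} it is unchanged when a fixed profile is appended above $K$. By Lemma~\ref{lem:pad}, $c_K=c$ for all $K$.

In particular $c_Q=c$, so the second property gives $\tilde\beta(K)=\beta(K)$. Every fibre of size at least two contains an active block. Hence $\tilde a+\tilde bt=a+bt$ for all $t\in J$, and $(\tilde a,\tilde b)=(a,b)$.

Put $\psi:=\tilde\varphi-c\varphi$. Since $\widetilde V-cV$ is constant on two-person fibres,
\[
H_\psi+2(\tilde\kappa-c\kappa)=0.
\]
By \eqref{eq:H}, $\psi''=b\psi'$. If $a=b=0$, then $\psi$ is affine, so $H_\psi=0$ and $\tilde\kappa=c\kappa$. Otherwise $\kappa=\tilde\kappa=0$ and $H_\psi=0$. If $b=0\ne a$, then $\psi=c_0+c_1t$ and $H_\psi=c_1(1-e^a)$, so $\psi$ is constant. If $b\ne0$, then $\psi=c_0+c_1e^{bt}$ and $H_\psi=b(c_1+c_0e^a)e^{bs}$, so $\psi=c_0(1-e^{a+bt})$. In each case $\psi\in\mathcal N_{a,b}$.
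\end{proof}

\subsection{The Representation Theorem}

\begin{remark}[Plan of the proof]
The axioms say which of two redistributions is better, but not by how much. We first create a unit of measurement by placing a small reference group below everyone else. A redistribution is then valued by the transfer within the reference group that offsets it. Richer outsiders leave these values unchanged, while poorer outsiders multiply them by an exponential factor. It follows that the whole evaluation is determined by the values of transfers within pairs. Proposition~\ref{prop:three} identifies those values.
\end{remark}

\begin{theorem}[The three forms of egalitarianism]\label{thm:main}
Let $f$ satisfy Axioms~\ref{ax:cont}--\ref{ax:out}. Then $f$ is represented on fibres by a functional $V$ that favors transfers and has exactly one of the following forms, with $\varphi:J\to\R$ continuous.

\smallskip
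\noindent\textup{(I) Additive branch.} $\varphi$ is strictly concave, and
\[
V(x)=\sum_i\varphi(x_i).
\]
\textup{(II) Gini branch.} $\kappa>0$, and
\[
V(x)=\sum_i\varphi(x_i)-\kappa\sum_{i<j}(x_j-x_i).
\]
\textup{(III) Discounted branch.} $(a,b)\ne(0,0)$, and
\[
V(x)=\sum_ie^{a(i-1)+bS_{i-1}(x)}\varphi(x_i).
\]
The parameters do not depend on the fibre, and they are unique in the sense of Proposition~\ref{prop:unique}. Conversely, every continuous evaluation represented on fibres by such a functional satisfies Axioms~\ref{ax:cont}--\ref{ax:out}.
\end{theorem}

\begin{proof}
The converse follows from Lemma~\ref{lem:canon}. For the direct statement, fix $\tau\in J$ and put $I:=J\cap(\tau,\infty)$. Steps~1--6 construct a representation for profiles in $I$, and Step~7 removes this restriction. We use Lemma~\ref{lem:agree}(i) throughout to add or remove outsiders.

\step{Step 1: A common unit of measurement.}
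Fix active blocks $P$ and $O$, with $P$ below $O$ and $O$ below $\tau$. Let $K$ be any active block in $I$, and consider $f([p,o,x])$ on $P\times O\times K$. Removing $x$ shows that the first two coordinates are separable. Removing $p$ shows that the last two are. Each single coordinate is ordered as $f$ orders its block, so the function is nonconstant in it. Lemma~\ref{lem:gorman} gives a continuous additive representation
\[
\pi_K(p)+u_K(o)+v_K(x),
\]
with all three terms nonconstant.

For every $K$, the sum $\pi_K+u_K$ represents $f$ on the same block $[P,O]$. By Lemma~\ref{lem:unique}, we may rescale each representation and adjust constants so that $u_K=u$ does not depend on $K$. Then $u+v_K$ represents $f$ on $[O,K]$. By the same lemma, this property determines $v_K$ up to an additive constant.

Now take the profiles in $I$ of a fixed size $n\ge2$ and a fixed total. By confining entries to larger and larger compact subintervals of $I$, we exhaust this set by active blocks containing its equal profile. Normalize each $v_K$ to vanish at that profile. The functions then agree where their domains overlap. Together with the value $0$ on one-person profiles, they define a function $U$ on all profiles in $I$. It is continuous on every block, it vanishes on equal profiles, and
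\begin{equation}\label{eq:gauge}
f([o,x])\ge f([o',x'])\iff u(o)+U(x)\ge u(o')+U(x')
\end{equation}
for $o,o'\in O$ and matched $x,x'$ in $I$. Taking $o=o'$ shows that $U$ represents $f$ on fibres in $I$. Apart from $O$ and its members, all profiles and blocks in Steps~2--6 are in $I$.

\step{Step 2: Continuity across fibres.}
Let $\rho>0$ be the length of the interval $u(O)$. Suppose that matched pairs $(y^\nu,z^\nu)$ of a fixed size converge to $(y,z)$, and that $d:=U(y)-U(z)$ satisfies $|d|<\rho$. We claim that $U(y^\nu)-U(z^\nu)\to d$.

For $d'\in(d,\rho)$, choose $o,o'\in O$ with $u(o')-u(o)=d'$. By \eqref{eq:gauge}, $f([o,y])<f([o',z])$. By Axiom~\ref{ax:cont}, this persists for $(y^\nu,z^\nu)$ when $\nu$ is large. Thus $U(y^\nu)-U(z^\nu)<d'$ eventually. Exchanging $y$ and $z$ gives the lower bound and proves the claim.

Now let $x^\nu\to x$, and let $e^\nu\to e$ be the equal profiles matched with them. Since $U$ is continuous on the segment from $e$ to $x$, we can divide that segment into finitely many pieces, across each of which $U$ changes by less than $\rho$. Divide the segment from $e^\nu$ to $x^\nu$ in the same proportions, apply the claim to each piece, and add. As $U(e^\nu)=U(e)=0$, we get $U(x^\nu)\to U(x)$. So $U$ is continuous for each population size.

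\step{Step 3: Richer outsiders preserve differences.}
We show that, if $x,x'$ are matched and $y$ is above both, then
\begin{equation}\label{eq:above}
U([x,y])-U([x',y])=U(x)-U(x').
\end{equation}
Let $K$ be the segment joining $x$ and $x'$. If $K$ is not active, both sides vanish. If it is active, then by \eqref{eq:gauge} and the removal of $y$, the sums $u(o)+U([\,\cdot\,,y])$ and $u(o)+U(\cdot)$ induce the same ordering of $O\times K$. They share the nonconstant term $u$, so the factor in Lemma~\ref{lem:unique} equals one. This proves \eqref{eq:above}.

\step{Step 4: Poorer outsiders rescale differences.}
Fix a profile $x$. Take an active block $K$ above $x$ and an active block $Q$ above $K$. By \eqref{eq:above}, there are continuous functions $r,\tilde r$ on $Q$ such that
\[
U([y,q])=U(y)+r(q),\qquad U([x,y,q])=U([x,y])+\tilde r(q)
\qquad(y\in K,\ q\in Q).
\]
Removing $x$ shows that these two sums induce the same ordering of $K\times Q$. The functions $U|_K$ and $r$ are nonconstant because $K$ and $Q$ are active. By Lemma~\ref{lem:unique}, there is a unique $\gamma(x,K)>0$ for which $U([x,\cdot\,])-\gamma(x,K)U$ is constant on $K$.

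This number is unchanged when $K$ is enlarged within the region above $x$. If $z$ is a profile above $K$ and $y,y'\in K$, two applications of \eqref{eq:above} give
\begin{align*}
U([x,y,z])-U([x,y',z])&=U([x,y])-U([x,y'])\\
&=\gamma(x,K)\bigl(U([y,z])-U([y',z])\bigr).
\end{align*}
Hence $\gamma(x,[K,z])=\gamma(x,K)$. Lemma~\ref{lem:pad}, applied in $I\cap(\max x,\infty)$, shows that $\gamma(x,K)=\gamma(x)$ does not depend on $K$. Therefore
\begin{equation}\label{eq:below}
U([x,y])-U([x,y'])=\gamma(x)\bigl(U(y)-U(y')\bigr)
\end{equation}
for all matched $y,y'$ above $x$. (If the segment joining $y$ and $y'$ is not active, both sides vanish.)

\step{Step 5: The rescaling factor is exponential.}
Above any finitely many profiles we can find matched $y,y'$ with $U(y)\ne U(y')$. Using such a pair, we obtain three properties of $\gamma$.
\begin{itemize}
\item By \eqref{eq:below} and Step~2, $t\mapsto\gamma(t)$ is continuous on $I$.
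\item Applying \eqref{eq:below} twice gives $\gamma([s,t])=\gamma(s)\gamma(t)$ for $s<t$.
\item If $x,x'$ are matched, then \eqref{eq:above} gives $U([x,y])-U([x,y'])=U([x',y])-U([x',y'])$. Hence $\gamma(x)=\gamma(x')$.
\end{itemize}
Thus $\log\gamma(s)+\log\gamma(t)$ depends only on $s+t$ when $s<t$. Moving $s$ and $t$ toward their midpoint yields
\[
\log\gamma(s)+\log\gamma(t)=2\log\gamma\Bigl(\frac{s+t}2\Bigr).
\]
A continuous solution of Jensen's equation is affine. So $\gamma(t)=\beta(t)=e^{a+bt}$ for some $a,b\in\R$.

\step{Step 6: From pairs to arbitrary populations.}
By \eqref{eq:above} and \eqref{eq:below}, the restrictions of $U$ to two- and three-person profiles satisfy the hypotheses of Proposition~\ref{prop:three}. Let $V$ be the resulting canonical functional. Then $U(s,t)-V(s,t)$ depends only on $s+t$ for $s<t$.

Fix a size $n\ge2$ and a total, and use $S_1,\dots,S_{n-1}$ as coordinates. The strictly increasing profiles in $I$ form an open convex set $\Omega$ in these coordinates. Suppose that $x,x'\in\Omega$ differ only in $S_j$, so that they differ only in entries $j$ and $j+1$. Remove the later entries by \eqref{eq:above} and the earlier ones by \eqref{eq:below}. This gives
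\[
U(x)-U(x')=e^{a(j-1)+bS_{j-1}(x)}\bigl(U(x_j,x_{j+1})-U(x'_j,x'_{j+1})\bigr).
\]
By \eqref{eq:concat}, the same identity holds for $V$. The two pairs have the same total, so $U(x)-U(x')=V(x)-V(x')$.

It follows that $U-V$ is constant on every coordinate box in $\Omega$. It is therefore constant on the connected set $\Omega$, and by continuity on all profiles in $I$ of the given size and total. Hence $V$ represents $f$ on fibres in $I$.

\step{Step 7: Extension to the whole interval.}
Choose $\tau_m\in J$ decreasing to $\inf J$. Steps~1--6 give a canonical representation on each $I_m:=J\cap(\tau_m,\infty)$, with parameters $(a_m,b_m,\varphi_m,\kappa_m)$. Apply Proposition~\ref{prop:unique} on $I_m$. The pair $(a_m,b_m)=(a,b)$ does not depend on $m$. Moreover, after a positive rescaling and the addition of an element of $\mathcal N_{a,b}$, we may assume inductively that $\kappa_{m+1}=\kappa_m$ and that $\varphi_{m+1}$ extends $\varphi_m$. These changes preserve the representation on $I_{m+1}$.

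We obtain one canonical functional $V$ on $J$. Every matched pair lies in some $I_m$, so $V$ represents $f$ on all fibres. By Axiom~\ref{ax:dom}, it favors transfers.

\step{Step 8: The three branches.}
If $(a,b)\ne(0,0)$, we are in branch (III). Suppose that $a=b=0$. Comparing $(t-\delta,t+\delta)$ with $(t,t)$ gives
\begin{equation}\label{eq:second}
\varphi(t+\delta)-2\varphi(t)+\varphi(t-\delta)<2\kappa\delta.
\end{equation}
A second difference of step $\delta$ is a sum of $N^2$ second differences of step $\delta/N$, all with nodes in $[t-\delta,t+\delta]$. So the left side of \eqref{eq:second} is less than $2\kappa\delta N$ for every $N$. This forces $\kappa\ge0$. If $\kappa>0$, we are in branch (II). If $\kappa=0$, then \eqref{eq:second} and continuity make $\varphi$ strictly concave, which is branch (I). By Proposition~\ref{prop:unique}, no evaluation belongs to two branches.
\end{proof}

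\begin{remark}[Every pair $(a,b)$ occurs]
For $b\ne0$, take $\varphi(t)=e^{bt}/b$. Then $V=b^{-1}\sum_ie^{a(i-1)}e^{bS_i}$. For $b=0\ne a$, take $\varphi(t)=t/(1-e^a)$. Then $V$ differs by a constant on each fibre from $\sum_{i<n}e^{a(i-1)}S_i$. Both expressions increase strictly in every partial sum, so they satisfy Axiom~\ref{ax:dom}.
\end{remark}

\begin{remark}[Why the branches differ in kind]
By \eqref{eq:concat}, the summaries $(|x|,w(x),V(x))$ of two non-overlapping groups combine by the law
\[
(n,w,v)\cdot(n',w',v')=\bigl(n+n',\ w+w',\ v+e^{an+bw}v'-\kappa(nw'-n'w)\bigr).
\]
This is a group law on $\R^3$. It is ordinary addition in branch (I), the Heisenberg group in branch (II), and the product of $\R$ with the group of increasing affine maps of the line in branch (III). This gives one precise meaning to the distinction between the Gini coefficient and the mean-based measures conjectured in \cite[Section~3.5]{Wei2025}.
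\end{remark}

\section{The Gini--Atkinson Dichotomy}

Replication and rescaling each turn a canonical functional into another one. Proposition~\ref{prop:unique} therefore reduces both reversal tests to a comparison of parameters.

\subsection{Replication}

\begin{theorem}[Additive or Gini]\label{thm:rep}
A continuous evaluation satisfies Axioms~\ref{ax:dom}--\ref{ax:rep} if and only if it is represented on fibres either by $\sum_i\varphi(x_i)$ with $\varphi$ strictly concave, or by $-\sum_{i<j}(x_j-x_i)$. The two cases are mutually exclusive.
\end{theorem}

\begin{proof}
Let $V$ be given by Theorem~\ref{thm:main}. Grouping the two copies of each person, we find
\[
V(x^{(2)})=\sum_ie^{2a(i-1)+2bS_{i-1}(x)}\bigl(1+\beta(x_i)\bigr)\varphi(x_i)-4\kappa D(x).
\]
This is the canonical functional with parameters $(2a,2b,(1+\beta)\varphi,4\kappa)$. By Lemma~\ref{lem:agree}(ii), it also represents $f$ on fibres. Proposition~\ref{prop:unique} gives $(2a,2b)=(a,b)$, so $a=b=0$. It also gives $c>0$ such that
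\[
4\kappa=c\kappa\qquad\text{and}\qquad(2-c)\varphi\text{ is affine}.
\]
If $\kappa=0$, we are in branch (I). If $\kappa>0$, then $c=4$ and $\varphi$ is affine. In that case $\sum_i\varphi(x_i)$ is constant on fibres, and $-D$ represents $f$.

Conversely, both functionals favor transfers, and doubling multiplies them by $2$ and $4$ respectively. They belong to different branches of Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:rep} can also be read as an impossibility theorem. Replication reversals were exhibited for geometric rank discounting in \cite[Theorem~3]{Wei2025}. Among evaluations satisfying Axioms~\ref{ax:cont}--\ref{ax:out}, a single doubling strictly reverses some comparison under \emph{every} view other than the additive views and the pure Gini view. This includes every compromise between the two in branch (II).

\subsection{Scale}

From now on $J=(0,\infty)$. For $\alpha\in\R$, define
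\[
p_\alpha(t):=\begin{cases}t^\alpha/\alpha,&\alpha\ne0,\\ \log t,&\alpha=0,\end{cases}
\qquad
\varphi_\alpha(t):=\begin{cases}p_\alpha(t)/(1-\alpha),&\alpha\ne1,\\ -t\log t,&\alpha=1.\end{cases}
\]
Then $p_\alpha'(t)=t^{\alpha-1}$ and $\varphi_\alpha''(t)=-t^{\alpha-2}$. The generalized entropy indices and the Gini coefficient are
\[
\GE_\alpha(x):=\varphi_\alpha(1)-\frac1n\sum_i\varphi_\alpha\Bigl(\frac{x_i}{\mu(x)}\Bigr),
\qquad G(x):=\frac{D(x)}{n^2\mu(x)}.
\]
On each fibre they are strictly decreasing affine functions of $\sum_i\varphi_\alpha(x_i)$ and of $-D(x)$, respectively.

\begin{theorem}[Scale-consistent evaluations]\label{thm:scale}
A continuous evaluation satisfies Axioms~\ref{ax:dom}, \ref{ax:out} and \ref{ax:scale} if and only if it is represented on fibres by one of the following:
\begin{enumerate}
\item[\textup{(I)}] $\sum_i\varphi_\alpha(x_i)$, with $\alpha\in\R$;
\item[\textup{(II)}] $-\theta\sum_ix_i\log x_i-D(x)$, with $\theta\ge0$;
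\item[\textup{(III)}] $\sum_ik^{i-1}p_\alpha(x_i)$ with $0<k<1$ and $\alpha\le1$, or $-\sum_ik^{i-1}p_\alpha(x_i)$ with $k>1$ and $\alpha\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first record a standard fact. Suppose that $\psi$ is a nonzero distribution on $(0,\infty)$ and that $\psi(\lambda\,\cdot)=m(\lambda)\psi$ for all $\lambda>0$. Pairing with a test function on which $\psi$ is nonzero shows that $m$ is smooth. Differentiating at $\lambda=1$ gives $t\psi'=m'(1)\psi$. Hence $\psi$ is a constant multiple of $t^{m'(1)}$.

Let $V$ be given by Theorem~\ref{thm:main}. The functional $V(\lambda x)$ has parameters $(a,\lambda b,\varphi(\lambda\,\cdot),\lambda\kappa)$, and it represents $f$ on fibres by Lemma~\ref{lem:agree}(ii). Proposition~\ref{prop:unique} gives $b=0$ and numbers $c(\lambda)>0$ with
\[
\lambda\kappa=c(\lambda)\kappa,\qquad\varphi(\lambda\,\cdot)-c(\lambda)\varphi\in\mathcal N_{a,0}.
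\]

\emph{Additive branch.} Here $\lambda^2\varphi''(\lambda\,\cdot)=c(\lambda)\varphi''$, and $\varphi$ is strictly concave. So $\varphi''$ is a negative multiple of a power $t^{\alpha-2}$. This gives (I).

\emph{Gini branch.} Normalize $\kappa=1$. Then $c(\lambda)=\lambda$ and $\varphi''(\lambda\,\cdot)=\lambda^{-1}\varphi''$. Hence $\varphi(t)=-\theta t\log t$ up to an affine function, for some $\theta\in\R$. The derivative of $V(s,t)$ along a progressive transfer is $\theta\log(t/s)+2$. So $V$ favors transfers exactly when $\theta\ge0$.

\emph{Discounted branch.} Put $k:=e^a\ne1$. The space $\mathcal N_{a,0}$ consists of the constants, so $\lambda\varphi'(\lambda\,\cdot)=c(\lambda)\varphi'$. By Axiom~\ref{ax:dom}, $\varphi$ is nonconstant. Hence $\varphi'(t)=Ct^{\alpha-1}$ with $C\ne0$. The derivative of $V(s,t)$ along a progressive transfer is
\[
Cs^{\alpha-1}\bigl(1-k(t/s)^{\alpha-1}\bigr).
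\]
It must be nonnegative. Letting $t/s\downarrow1$ and $t/s\to\infty$, we obtain $k<1$ and $\alpha\le1$ if $C>0$, and $k>1$ and $\alpha\ge1$ if $C<0$. Under these conditions the derivative is positive.

Conversely, each listed functional favors transfers. Rescaling multiplies it by a positive constant and adds a function of size and total, so it satisfies Axiom~\ref{ax:scale}.
\end{proof}

Case (III) with $\alpha=1$ and $k<1$ is the individual-ranking-based discounting of \cite{Wei2025}. Combining the two theorems gives the classification of relative inequality indices.

\begin{corollary}[Gini or generalized entropy]\label{cor:index}
Suppose that $f(\lambda x)=f(x)=f(x^{(m)})$ for all $x$, all $\lambda>0$ and all $m\ge1$. Then $f$ satisfies Axioms~\ref{ax:cont}--\ref{ax:out} if and only if
\[
f=\Phi\circ G\qquad\text{or}\qquad f=\Phi\circ\GE_\alpha\quad\text{for some }\alpha\in\R,
\]
where $\Phi$ is continuous and strictly decreasing on the range of the index.
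\end{corollary}

\begin{proof}
The invariances imply Axioms~\ref{ax:rep} and \ref{ax:scale}. By Theorems~\ref{thm:rep} and \ref{thm:scale}, $f$ is represented on fibres by $-\mathcal I$, where $\mathcal I$ is $G$ or some $\GE_\alpha$. Any two profiles can be made matched by replication and rescaling, which change neither $f$ nor $\mathcal I$. Hence $f=\Phi\circ\mathcal I$ with $\Phi$ strictly decreasing.

The sets $f(X_n)$ are intervals that share the value of $f$ at equality, so the range of $f$ is an interval. The same holds for $\mathcal I$. A monotone bijection between intervals is continuous. The converse follows from Theorem~\ref{thm:rep}.
\end{proof}

\subsection{No Leveling-Down}

We finally combine equality with aggregate utility. Call an evaluation $W$ a \emph{per capita welfare function} if
\[
W(1)=1,\qquad W(\lambda x)=\lambda W(x),\qquad W(x^{(m)})=W(x)
\]
for all $\lambda>0$ and $m\ge1$. Thus $W(x)$ is the level which, given to everyone, would be as good as $x$. We say that $W$ \emph{avoids leveling down} if $W(x)\ge W(y)$ whenever $x,y\in X_n$ and $x_i\ge y_i$ for all $i$.

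The classical examples are those of Sen \cite{Sen} and Atkinson \cite{Atkinson}:
\[
E_G(x):=\mu(x)\bigl(1-G(x)\bigr)=\frac1{n^2}\sum_i(2n-2i+1)x_i,
\qquad
E_\alpha(x):=p_\alpha^{-1}\Bigl(\frac1n\sum_ip_\alpha(x_i)\Bigr)\quad(\alpha<1).
\]
The Atkinson index with aversion parameter $1-\alpha$ is $1-E_\alpha/\mu$. Conditions under which a given function of the mean and an index is monotone have long been studied; see \cite{Lambert}. In the next theorem, the choice of index is part of the conclusion.

\begin{theorem}[Egalitarian welfare without leveling down]\label{thm:welfare}
A per capita welfare function $W$ satisfies Axioms~\ref{ax:cont}--\ref{ax:out} and avoids leveling down if and only if
\[
W(x)=\mu(x)\,\Psi\Bigl(\frac{E(x)}{\mu(x)}\Bigr),
\]
where
\begin{enumerate}
\item[\textup{(i)}] $E=E_G$, or $E=E_\alpha$ for some $\alpha<1$;
\item[\textup{(ii)}] $\Psi:(0,1]\to\R$ is continuous and strictly increasing, $\Psi(1)=1$, and $\Psi(\xi)/\xi$ is nonincreasing.
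\end{enumerate}
In that case $E\le W\le\mu$, and $W$ is strictly increasing in each person's utility.
\end{theorem}

\begin{proof}
Suppose that $W$ has the stated properties. Corollary~\ref{cor:index}, applied to $W/\mu$, gives $W=\mu\cdot\Phi(\mathcal I)$. Here $\Phi(0)=1$, and $\mathcal I$ is $G$ or some $\GE_\alpha$.

\step{Step 1: The indices with $\alpha\ge1$ level down.}
Let $\delta_n:=(\log n)^{-1/2}$ and $x^n:=(1,\dots,1,1+n\delta_n)\in X_n$. Its mean is $1+\delta_n\to1$. For $\alpha>1$,
\[
\frac1n\sum_i\Bigl(\frac{x^n_i}{1+\delta_n}\Bigr)^\alpha\ge\frac{n^{\alpha-1}\delta_n^\alpha}{(1+\delta_n)^\alpha}\longrightarrow\infty,
\]
and for $\alpha=1$,
\[
\GE_1(x^n)\ge\frac{\delta_n\log(1+n\delta_n)}{1+\delta_n}-\log(1+\delta_n)\longrightarrow\infty.
\]
So $\GE_\alpha(x^n)\to\infty$ for every $\alpha\ge1$. If $\mathcal I$ were one of these indices, then $\limsup_nW(x^n)\le\Phi(1)<1$. For large $n$, lowering the best-off person to level $1$ would raise $W$, which is excluded.

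In the remaining cases, $\mathcal I$ is a continuous, strictly decreasing function of $E/\mu$, with $E$ as in (i). Hence $W=\mu\Psi(E/\mu)$, where $\Psi$ is continuous and strictly increasing on the range of $E/\mu$, and $\Psi(1)=1$. That range is a subinterval of $(0,1]$ containing $1$.

\step{Step 2: The bound on the penalty.}
Fix $y\in X_n$ and $\delta>0$. Put $N:=mn$, and obtain $z^m$ from $y^{(m)}$ by adding $N\delta$ to its last entry. Then $\mu(z^m)=\mu(y)+\delta$. The value of $E_G$ rises by $\delta/N$. For $\alpha<1$, the average of $p_\alpha$ rises by
\[
\frac{p_\alpha(y_n+N\delta)-p_\alpha(y_n)}{N}\longrightarrow0.
\]
In either case $E(z^m)\to E(y)$ as $m\to\infty$. Since $\delta$ is arbitrary, the range of $E/\mu$ is all of $(0,1]$.

As $W$ avoids leveling down, $W(z^m)\ge W(y)$. Pass to the limit and divide by $E(y)$. This gives
\[
\frac{\Psi(\xi')}{\xi'}\ge\frac{\Psi(\xi)}{\xi},
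\qquad\text{where }\xi:=\frac{E(y)}{\mu(y)},\quad\xi':=\frac{E(y)}{\mu(y)+\delta}.
\]
Every pair $0<\xi'<\xi\le1$ arises in this way, which proves (ii).

\step{Step 3: Converse verification.}
Assume (i) and (ii). Axioms~\ref{ax:cont}--\ref{ax:out} follow from Corollary~\ref{cor:index}. On the region $0<E\le\mu$, the function $\mu\Psi(E/\mu)$ is nondecreasing in $\mu$ and strictly increasing in $E$. Raising anyone's utility strictly raises both $\mu$ and $E$. Changing first $\mu$ and then $E$, we stay in this region and find that $W$ rises strictly. Finally, (ii) gives $\xi\le\Psi(\xi)\le1$, that is, $E\le W\le\mu$.
\end{proof}

For the linear Gini penalty $W=\mu(1-\lambda G)$, condition (ii) reads $0<\lambda\le1$. This agrees with the limit of the fixed-population bound $\lambda\le n/(n-1)$ of \cite{Wei2025}. The theorem covers nonlinear penalties as well. For each admissible index, the classical welfare function imposes the largest penalty compatible with avoiding leveling down.

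\section{Conclusion}

Among continuous evaluations that strictly respect Lorenz dominance, outsider consistency permits three ways of ranking the divisions of a fixed total. Replication consistency removes discounting and every blend of the Gini penalty with a non-affine additive term. Scale consistency reduces the additive views to generalized entropy. For per capita welfare functions, the ban on leveling down then keeps only the Atkinson range. Under these premises, the two measures singled out in \cite{Wei2025} are the only survivors.

The premises also show where a different egalitarian theory must depart. It may give up continuity, as leximin does. It may accept replication reversals, as rank discounting does. Or it may let an outsider overturn a judgment about a group, as the cubic weights of Section~\ref{sec:examples} do. Our proof uses populations of every size and an open interval of utilities, and we make no claim about a single fixed population.

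\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:agree}}\label{app:agree}

Let $Y$ be a convex subset of a fibre that contains its equal profile $e$. Let $g,\tilde g$ be continuous functions on $Y$ that satisfy strict Lorenz dominance and never rank a pair strictly in opposite directions. We claim that they induce the same ordering.

Suppose that $g(x)\ge g(y)$ but $\tilde g(x)<\tilde g(y)$. Then $x\ne e$, because $e$ dominates every member of the fibre. Replacing $x$ by $(1-\varepsilon)x+\varepsilon e$ strictly raises $g$. For small $\varepsilon>0$ it preserves the second inequality, which gives a strict reversal. The same argument applies with $g$ and $\tilde g$ exchanged, so the claim holds.

The functions $f(x^{(2)})$ and $f(\lambda x)$ satisfy strict Lorenz dominance. For the first, note that the partial sums of $x^{(2)}$ are $2S_j(x)$ and $S_j(x)+S_{j+1}(x)$. The claim now gives (ii).

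For (i), Axiom~\ref{ax:out} extends by continuity to an outsider $z$ who is weakly above, or weakly below, both profiles, since $J$ is open. Apply the claim to $f$ and $f([\,\cdot\,,z])$ on the part of a fibre where all entries are at most $z$. If nonempty, this part is convex and contains $e$. Treat $f([z,\cdot\,])$ in the same way. Then add the members of $p$ and $q$ one at a time. \qed

\subsection{Proof of Lemma~\ref{lem:canon}}\label{app:canon}

Continuity is clear. By \eqref{eq:concat}, adding an outsider multiplies the difference between the values of two matched profiles by a positive number. This gives Axiom~\ref{ax:out}. Condition \eqref{eq:T} is Axiom~\ref{ax:dom} for $n=2$, so it is necessary.

Assume \eqref{eq:T}. By \eqref{eq:concat}, $V$ rises strictly whenever one coordinate $S_j$ with $0<j<n$ is raised while the profile stays ordered. Let $x,y$ be matched, with $S_j(x)\ge S_j(y)$ for all $j$. If both are strictly increasing, the segment from $y$ to $x$ lies in the open set of strictly increasing profiles of the fibre. A fine staircase along this segment stays in that set and raises one coordinate at a time. Hence $V(x)\ge V(y)$. For general $x,y$, mix both with the same strictly increasing matched profile and pass to the limit.

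If $x\ne y$, let $j$ be the smallest maximizer of $S_j(x)-S_j(y)$. The maximum is positive, so $0<j<n$, and
\[
y_j<x_j\le x_{j+1}\le y_{j+1}.
\]
A small transfer from $y_{j+1}$ to $y_j$ gives a profile $y'$ that is still dominated by $x$. Then $V(x)\ge V(y')>V(y)$. \qed

\subsection{Proof of Lemma~\ref{lem:unique}}\label{app:unique}

There is a strictly increasing function $F$ on the interval $u(Y)+v(Z)$ with $\tilde u+\tilde v=F(u+v)$. Its range is an interval, so $F$ is continuous. Since $\tilde u+\tilde v$ is additive,
\[
F(p+q)-F(p+q')-F(p'+q)+F(p'+q')=0
\]
for all $p,p'\in u(Y)$ and $q,q'\in v(Z)$. Both intervals are nondegenerate, so every interior point of their sum is a sum of interior points. Near such a point, the identity shows that all second differences of $F$ with small step vanish. Thus $F$ is locally affine on the interior of its domain, and hence affine, with some slope $c>0$. It follows that $(\tilde u-cu)+(\tilde v-cv)$ is constant on $Y\times Z$, so each term is constant. \qed

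\end{document}
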